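\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{Positive Complexity Excludes Full Marginality of the Dominant States in the Sherrington-Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium states of the Sherrington-Kirkpatrick spin glass are fully marginal: the continuous spectrum of their free energy Hessian reaches zero. M\"uller, Leuzzi and Crisanti asked whether the dominant metastable states keep this property in a window of higher free energies. We prove that they do not, at any temperature and any free energy where the quenched complexity is positive. By states we mean macroscopically distinct solutions of the Thouless-Anderson-Palmer equations, up to a vanishing mean square error, that obey the generalized Plefka condition of Chen, Panchenko and Subag. The Plefka parameter of the dominant states is bounded below in terms of the temperature and the complexity alone, and their Hessian has a gap containing at most a bounded number of eigenvalues. No replica Ansatz is assumed, and the regime of correlated states is included. The proof derives the two group cavity equations. An identity for the soft mode shows that full marginality would restore the BRST symmetry, which we then show to be incompatible with a positive complexity.
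\end{abstract}

\section{Introduction}

The response of a mean field glass trapped in a metastable state depends on how flat the free energy landscape is around that state. In the Sherrington-Kirkpatrick (SK) model the states are solutions of the Thouless-Anderson-Palmer (TAP) equations \cite{TAP}, and two kinds of flatness have been found. At equilibrium the continuous part of the Hessian spectrum extends down to zero \cite{BM79}. Such states are called \emph{fully marginal}. At high free energies, where the annealed count of Bray and Moore \cite{BM80} applies, the continuous spectrum has a gap and only one isolated eigenvalue vanishes \cite{ABM,PR}. This soft mode reflects the breaking of the Becchi-Rouet-Stora-Tyutin (BRST) symmetry of the counting problem.

Between these regimes the states are correlated and the annealed count fails. M\"uller, Leuzzi and Crisanti \cite{MLC} interpreted the two group replica Ansatz in terms of the soft mode, and described two possibilities for the intermediate range. In their Scenario I the gap closes only at the equilibrium free energy $f_{\rm eq}$. In Scenario II it closes already at some $f_{\rm gap}>f_{\rm eq}$, and exponentially many fully marginal states may dominate below that value. The answer decides whether critical behavior is typical of low lying metastable states. It also decides whether a formalism built on an isolated soft mode makes sense there.

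Both possibilities have found support. Aspelmeier and Moore \cite{AM} suggested that the gap vanishes throughout the correlated range. De Chirico and Leuzzi \cite{DL} have recently solved the two group equations with full replica symmetry breaking, and find a gap at all free energies above $f_{\rm eq}$. Both arguments are heuristic. Rigorous results are available for the Bray-Moore determinant \cite{BCG}, for annealed counts and large deviations of TAP states \cite{Bou,Pei}, and for first moment counts of discrete local optima \cite{MW}. To our knowledge none of them describes the dominant excited states of a typical sample in the correlated range.

In this paper we rule out Scenario II wherever the states are exponentially numerous. The gap of the dominant states can close only where the complexity tends to zero. The result holds at every temperature and at fixed free energy, without any concavity assumption on the complexity.

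Three points delimit the statement. First, we count solutions of the TAP equations up to an error that vanishes per spin, and we identify solutions that are macroscopically equal. Second, we keep only solutions at which the TAP functional is the true free energy, in the sense of Ref.~\cite{CPS}. Third, positivity of the complexity is a hypothesis. We do not determine the free energies at which it holds.

The paper is organized as follows. Section \ref{s:class} contains the definitions and results. In Sec.~\ref{s:count} we replace the count of states by a smooth ensemble. In Sec.~\ref{s:cav} we derive its cavity equations, a rigorous counterpart of the generalized cavity method of Refs.~\cite{CGP,Rizzo,MLC}. In Sec.~\ref{s:soft} we prove the central identity and deduce that fully marginal dominant states would be BRST symmetric. In Sec.~\ref{s:cons} we exclude this case, using in one parameter range a theorem of Lopatto \cite{Lop}. Open questions and a summary follow. Technical estimates are collected in three appendices.

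\section{Classification of metastable states}
\label{s:class}

\subsection{States and their complexity}

Fix $\beta>0$ and absorb it in the couplings. Thus $J$ is a symmetric $N\times N$ matrix with independent centered Gaussian entries of variance $\beta^2(1+\delta_{ij})/N$. Its diagonal has vanishing norm and does not affect the definitions below. For vectors we write $a\cdot a'=N^{-1}\sum_ia_ia_i'$ and $|a|^2=a\cdot a$, and balls refer to this norm. ``With high probability'' (whp) refers to $N\to\infty$. Constants $C$ depend only on $\beta$ unless stated otherwise, and $t^-=\max(-t,0)$.

A state is described by its local fields $h\in\R^N$. Put
\[
m_i=\tanh h_i,\qquad \chi_i=1-m_i^2,\qquad q=|m|^2,\qquad b=\beta^2(1-q).
\]
The gradient and the Hessian of $\beta F_{\rm TAP}$ with respect to $m$ are
\begin{equation}
R(h)=h-Jm+bm,\qquad H(h)=\operatorname{diag}(1/\chi_i)+b-J-\frac{2\beta^2}{N}mm^T .
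\end{equation}
We call $h$ a \emph{$\delta$-solution} if $|R(h)|\le\delta$. Whp $\|J\|\le3\beta$. For $\delta\le1$, any two $\delta$-solutions then satisfy
\begin{equation}\label{hm}
|h|\le K-1,\qquad |h-h'|\le C|m-m'|+2\delta,
\end{equation}
where $K=3\beta+\beta^2+2$.

Let $\cM$ be the weakly compact set of probability laws on $\R$ with second moment at most $K^2$. It contains the field distribution $\mu_h=N^{-1}\sum_i\delta_{h_i}$ of every such solution. We also use $m$ and $\chi$ for the functions $\tanh h$ and $1-\tanh^2h$ of a single field. Eliminating $J$ by the TAP equations gives the free energy density $f$, up to $O(\delta)$, as a continuous function on $\cM$:
\begin{equation}
-\beta f(\mu)=\phi(\mu)=\mu\bigl(\log2\cosh h-\tfrac12hm\bigr)+\tfrac14\beta^2\bigl(1-\mu(m^2)^2\bigr).
\end{equation}

For open $U\subset\cM$, let $\mathcal N(U,\rho,\delta)$ be the largest number of $\delta$-solutions with $\mu_h\in U$ and mutual distances at least $\rho$. The \emph{quenched complexity} is
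\begin{equation}\label{sigma}
\Sigma(U)=\sup_{\rho>0}\,\inf_{\delta>0}\,\varlimsup_{N}\frac1N\log\mathcal N(U,\rho,\delta),
\qquad \Sigma(\mu)=\inf_{U\ni\mu}\Sigma(U).
\end{equation}
Here $\varlimsup X_N=\inf\{a:\mathbb P(X_N>a)\to0\}$ is the upper limit in probability, so rare samples do not contribute. All results remain valid if $N$ is restricted throughout to a fixed infinite set of sizes. By construction $\Sigma(\mu)$ is upper semicontinuous.

\subsection{Physical states and full marginality}

The Plefka parameter \cite{Plefka} is
\begin{equation}
x_P(\mu)=1-\beta^2\mu(\chi^2).
\end{equation}
The continuous spectrum of $H$ reaches zero exactly when $x_P=0$. Following Ref.~\cite{MLC}, we take this as the definition of \emph{full marginality}.

The inequality $x_P\ge0$ is necessary for a solution to be physical. Chen, Panchenko and Subag \cite[Prop.~13]{CPS} found the exact condition under which the entropy and Onsager terms give the true free energy around $m$. To write it, let $\mathsf g$ be a standard Gaussian variable and set
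\[
P_tF(h)=\frac{e^{-\beta^2t/2}}{\cosh h}\,\E\,(F\cosh)(h+\beta\sqrt t\,\mathsf g),
\qquad \cL=\frac{\beta^2}2\bigl(\partial_h^2+2m\partial_h\bigr).
\]
The Markov semigroup $P_t$ has generator $\cL$, and $m$ is a martingale under it. Starting from $\mu$, the mean square displacement of $m$ is $\gamma_\mu(t)=\beta^2\int_0^t\mu(P_r\chi^2)\,dr<1$. The condition is
\begin{equation}\label{phys}
g_s(\mu):=\frac2{s^2}\int_0^s\bigl(t-\gamma_\mu(t)\bigr)dt\ \ge0\qquad(0\le s\le1),
\end{equation}
where $g_0=x_P$. Let $\cP$ be the compact set of laws in $\cM$ satisfying (\ref{phys}). We call them \emph{physical}. Note that
\begin{equation}
g_s(\mu)=1+\mu(\psi_s),\qquad \psi_s=-2\beta^2\int_0^1(1-t)P_{st}\chi^2\,dt .
\end{equation}
The formula for $P_t$ shows that the $\psi_s$ are even, strictly negative, analytic in a common strip and continuous in $s$. They and their derivatives are $O(\chi^2)$, uniformly in $s$.

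The complexity at free energy $f$ is
\begin{equation}
\Sigma(f)=\max\{\Sigma(\mu):\ \mu\in\cP,\ f(\mu)=f\}.
\end{equation}
By compactness it equals the infimum of $\Sigma(U)$ over neighborhoods $U$ of this set of laws. We call a maximizer \emph{dominant}.

\subsection{Results}

\begin{theorem}\label{main}
For every $\beta>0$ and $\Sigma_0>0$ there is $x_0=x_0(\beta,\Sigma_0)>0$ with the following property. If $\Sigma(f)\ge\Sigma_0$, then every dominant law $\mu$ at free energy $f$ satisfies $x_P(\mu)\ge x_0$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose $\Sigma(f)\ge\Sigma_0>0$. Then
\[
\max\{\Sigma(\mu):\ \mu\in\cP,\ f(\mu)=f,\ x_P(\mu)\le x_0/2\}<\Sigma(f),
\]
where an empty maximum is $-\infty$. In particular, the fully marginal states at $f$ have a strictly smaller complexity than all states at $f$. Moreover, there is an integer $k_0=k_0(\beta,\Sigma_0)$ such that whp, for every $h$ with $x_P(\mu_h)\ge x_0/2$, the Hessian $H(h)$ has at most $k_0$ eigenvalues below $x_0^2/32$.
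\end{corollary}

The first assertion follows from Theorem \ref{main} by upper semicontinuity. The second is proved in App.~\ref{a:hess}. The next four sections prove Theorem \ref{main}.

\section{Counting TAP states}
\label{s:count}

Marginal solutions may disappear when a spin is added, so the cavity method cannot be applied to them one at a time. We use instead the Bray-Moore integral with its delta functions broadened to variance $\epsilon$:
\begin{equation}\label{W}
W(dh)=(2\pi\epsilon)^{-N/2}\exp\Bigl\{-\frac{N|R(h)|^2}{2\epsilon}+\frac{N\beta^2}2(1-q)^2\Bigr\}\,dh .
\end{equation}
The following lemma, proved in App.~\ref{a:local}, says that each physical state has weight one on the exponential scale. This includes fully marginal states.

\begin{lemma}\label{local}
For all small $\rho$ and all $\epsilon<\epsilon_0(\rho)$, the following hold whp.
\begin{enumerate}
\item[(a)] $W(|R|>\epsilon^{1/3})\le\exp(-N\epsilon^{-1/4})$.
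\item[(b)] Every ball $B$ of radius $\rho$ and center $h_0$ satisfies $N^{-1}\log W(B)\le C\bigl(\rho^{1/5}+x_P^-(\mu_{h_0})^{1/2}\bigr)$.
\item[(c)] If $h_0$ is an $\epsilon$-solution, then also $N^{-1}\log W(B)\ge-C\bigl(\rho^{1/5}+x_P^-(\mu_{h_0})^{1/2}\bigr)$.
\end{enumerate}
\end{lemma}

Fix a dominant law $\mu^*$ with $\Sigma^*=\Sigma(\mu^*)\ge\Sigma_0$. We metrize $\cM$ by $\dist^2(\mu,\mu')=\sum_{k\ge1}2^{-k}(\mu(m^k)-\mu'(m^k))^2$, and select $\mu^*$ with the penalty
\begin{equation}
G(\mu)=-n\bigl(\phi(\mu)-\phi(\mu^*)\bigr)^2-n\int_0^1g_s^-(\mu)^2\,ds-\dist^2(\mu,\mu^*)\ \le0 .
\end{equation}

\begin{lemma}\label{ens}
For every small $\eta>0$ one can choose $n$, $\epsilon<\eta$ and a sequence of sizes along which the following holds whp. The measure $e^{NG(\mu_h)}W(dh)$ has mass at least $e^{N(\Sigma_0-\eta)}$. All but an exponentially small fraction of this mass is carried by $\epsilon^{1/3}$-solutions with $\dist^2(\mu_h,\mu^*)\le4\eta$.
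\end{lemma}

\begin{proof}
Every physical law with the free energy of $\mu^*$ has a neighborhood $U$ with $\Sigma(U)<\Sigma^*+\eta/2$, on which $x_P^-$ is as small as we wish. A maximal $\rho$-separated family of $\epsilon^{1/3}$-solutions with $\mu_h\in U$ covers all of them by balls of radius $\rho$. Take $\rho$ and then $\epsilon$ small. Lemma \ref{local}(a,b) gives $W(\mu_h\in U)\le e^{N(\Sigma^*+\eta)}$ whp.

Finitely many such neighborhoods suffice. On the rest of $\cM$, the ratio $G/n$ is bounded above by a negative constant. Lemma \ref{local} also gives $W(\R^N)\le e^{CN}$ with $C$ independent of $\epsilon$, so this part is negligible for large $n$. Hence the configurations excluded in the statement weigh at most $e^{N(\Sigma^*-3\eta)+o(N)}$.

Conversely, $G$ and $x_P^-$ are small near $\mu^*$. Apply Lemma \ref{local}(c) to disjoint balls around a separated family of $\epsilon$-solutions with laws near $\mu^*$. For small $\epsilon$, the total mass is then at least $e^{N(\Sigma^*-\eta/2)}$ with a probability that does not tend to zero. Its logarithm has fluctuations $O(\sqrt N)$, see App.~\ref{a:cav}. The mass therefore exceeds $e^{N(\Sigma^*-\eta)}$ whp along a subsequence.
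\end{proof}

\section{Generalized cavity approach}
\label{s:cav}

We now describe one site in the ensemble of Lemma \ref{ens}. The states of a cluster share two cavity fields $(Y,Z)$, which play the role of $(y_1,y_2)$ in Ref.~\cite{MLC}. We write
\[
[F,F']=\E\,\operatorname{Cov}(F,F'\mid Y,Z)
\]
for the covariance within a cluster.

\begin{proposition}\label{cav}
For every $\eta$ that is small enough in terms of $\beta$ and $\Sigma_0$, there are constants $Q,\Delta,u,c,D$ and random variables $(Y,Z,h)$ with the following properties. Put
\[
v=\beta^2\Delta+\epsilon,\qquad \kappa=v(c+u/2),\qquad S=(h-Y-\kappa m)/v .
\]

(a) Given $(Y,Z)$, the field $h$ has density
\begin{equation}\label{p}
p(h|Y,Z)=\frac1{w(Y,Z)}\exp\Bigl\{-\frac{(h-Y)^2}{2v}+u\log\cosh h+c\,hm+Zm+\frac D2m^2+\psi(h)\Bigr\}.
\end{equation}
Its unconditional law $\mu$ lies in $\cM$ and satisfies $\dist^2(\mu,\mu^*)\le4\eta$. Here $w$ is the normalization, and
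\begin{equation}\label{psi}
\psi=\int\psi_s\,\lambda(ds)-2\sum_k2^{-k}\bigl(\mu(m^k)-\mu^*(m^k)\bigr)m^k,\qquad \lambda(ds)=2n\,g_s^-(\mu)\,ds .
\end{equation}

(b) The pair $(Y,Z)$ is the value of a centered Gaussian process on a Hilbert space, at a point drawn from the measure proportional to $w(Y,Z)\,d\cG$. The random probability measure $\cG$ is independent of the process. The $2\times2$ covariance at a point is nonrandom and constant $\cG$-almost everywhere, and $Y$ has variance $\beta^2(Q-\Delta)$. The covariances of $Y$ between samples from $\cG$ satisfy the Ghirlanda-Guerra identities.

(c) One has $Q=\E m^2$, $\Delta=[m,m]$ and
\begin{align}
\kappa&=\beta^2\bigl([m,S]-\E\chi\bigr),\label{sc1}\\
D+u\beta^2Q+\kappa^2/v&=\beta^2\bigl([S,S]-1/v+2\,\E\,mS-2\,\E\chi\bigr).\label{sc2}
\end{align}

(d) There are $\Delta_0,C_0>0$, depending only on $\beta$ and $\Sigma_0$, such that $\Delta\ge\Delta_0$ and two conditionally independent samples from (\ref{p}) obey
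\begin{equation}\label{anti}
\mathbb P(|h-h'|<t)\le C_0/\log(1/t),\qquad 0<t<1/2 .
\end{equation}

(e) The conditional entropy $\Ent=-\E\log p(h|Y,Z)$ satisfies
\begin{equation}\label{ent}
\Sigma_0-\eta\le\Ent-\frac12\log(2\pi v)-\frac{[h,h]}{2v}+\frac{u^2v\Delta}8+\frac{\beta^2}2\Bigl(\frac{[h,m]}v-\frac{u\Delta}2-(1-Q)\Bigr)^2 .
\end{equation}
\end{proposition}

The proof occupies the rest of this section. The parameters $n$ and $\epsilon$ are fixed, and we pass to subsequences of sizes without comment.

\subsection{Addition of a spin}

Put $x=R/\epsilon$. For each of the six vectors
\[
a\in\{m,\ h,\ x,\ m+h,\ m+x,\ h+x\}
\]
form the unit vector $\sigma_a=(1,a)/\sqrt{1+|a|^2}$. Let $e_{a,p}$, $p\ge1$, be independent Gaussian fields with covariance $(\sigma\cdot\sigma')^p$. Let $O_1,O_2,\dots$ list the six quantities $\tanh|a|^2$ and then the moments $\mu_h(m^k)$. To the logarithm of the density of $e^{NG}W$ we add
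\begin{equation}
\Pi=N^{1/3}\sum_{a,p}2^{-p}t_{a,p}\,e_{a,p}(\sigma_a)+N^{2/3}\sum_k2^{-k}t_kO_k,\qquad t_{a,p},t_k\in[1,2].
\end{equation}
Call the result $\cH$. It is symmetric in the sites, in law. Whp $\sup|\Pi|=o(N)$, so the exponential estimates of Lemma \ref{ens} persist.

The cavity Hamiltonian $\cH^\circ$ is given by the same formula, evaluated at $h^\circ=(h_1,\dots,h_{N-1},0)$ and with the last entry of $R$ replaced by zero. It does not involve the last row of $J$. Cavity quantities carry a superscript $\circ$. Define
\[
y=\sum_{i<N}J_{iN}m_i,\qquad z=\sum_{i<N}J_{iN}x_i^\circ,\qquad u=-2n\bigl(\phi(\mu_{h^\circ})-\phi(\mu^*)\bigr).
\]
With $\psi$ given by (\ref{psi}) at $\mu=\mu_{h^\circ}$, let
\begin{multline}\label{L}
L(h)=-\frac{(h-y+b^\circ m)^2}{2\epsilon}+zm+\Bigl(\beta^2x^\circ\!\cdot m^\circ-\frac{\beta^2}{2\epsilon}-b^\circ\Bigr)m^2\\
+u\Bigl(\log\cosh h-\frac{hm}2-\frac{\beta^2q^\circ m^2}2\Bigr)+\psi(h)-\psi(0).
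\end{multline}

\begin{lemma}\label{add}
The parameters $t$ can be chosen, depending on $N$, so that the following hold.
\begin{enumerate}
\item[(a)] In the cavity system, $\mu_{h^\circ}$ and the six norms $|a^\circ|$ converge in probability to nonrandom limits. The overlap array of each of the six vectors satisfies the Ghirlanda-Guerra identities in the limit.
\item[(b)] The mean relative entropy of the Gibbs measure of $\cH$ with respect to that of $\cH^\circ+L(h_N)$ tends to zero. Under both, $h_N^2+x_N^2$ is uniformly integrable.
\item[(c)] All positive and negative moments of $\int e^{L}dh_N$ stay bounded in the cavity system.
\end{enumerate}
\end{lemma}

This is proved in App.~\ref{a:cav}. The nonrandom limits in (a) are then also those of the full system. We call the limiting law $\mu$ and put $Q=\mu(m^2)$.

\subsection{The distribution of local fields}

Consider the limiting array of scalar products among the triples $(m,h,x)$ of independent cavity replicas. We use the Dovbysh-Sudakov representation \cite[Sec.~1.5]{Pan}, whose proof applies equally to arrays of $3\times3$ blocks. It provides a random measure $\cG$ on triples $\omega=(\mathbf m,\mathbf h,\mathbf x)$ of vectors in a separable Hilbert space. Scalar products between different replicas are those of independent samples from $\cG$. The Gram matrix of a single replica exceeds that of its $\omega$ by a positive semidefinite matrix $(\Delta_{aa'})$.

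A measure satisfying the Ghirlanda-Guerra identities lives on a sphere of nonrandom radius \cite[Sec.~2.4]{Pan}. Apply this to the six vectors and polarize. The Gram matrix of $\omega$ is nonrandom, and hence so is $(\Delta_{aa'})$. We set $\Delta=\Delta_{mm}$.

Given the cavity replicas, the fields $(y,z)$ are Gaussian with covariance $\beta^2$ times the overlaps. In the limit they split as $(Y,Z_0)(\omega)+(y',z')$. The process $(Y,Z_0)$ has covariance $\beta^2$ times the scalar products of $(\mathbf m,\mathbf x)$. The pair $(y',z')$ is independent for each replica, with variances $\beta^2\Delta$, $\beta^2\Delta_{xx}$ and covariance $\beta^2\Delta_{mx}$.

By Lemma \ref{add}, the joint law of the overlaps and of $(h_N,x_N)$ in the full system converges to the law obtained by reweighting these variables with $e^L$, where $x_N=(h_N-y+bm_N)/\epsilon$. Indeed, by part (c) the normalization is approximated, uniformly in $N$, by an average over finitely many further replicas. The resulting expressions are continuous in the law of the array.

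Now integrate over $(y',z')$. The factor $e^{z'm}$ produces $e^{\beta^2\Delta_{xx}m^2/2}$ and shifts $y'$ by $\beta^2\Delta_{mx}m$. The first line of (\ref{L}) becomes $-(h-Y-\kappa m)^2/2v+Z_0m+dm^2/2$, with
\begin{equation}\label{kd}
\kappa=\beta^2\Delta_{mx}-b,\qquad d=\beta^2(\Delta_{xx}-1/\epsilon)+2\beta^2\lim x\cdot m-2b .
\end{equation}
Put $c=\kappa/v-u/2$, $Z=Z_0-\kappa Y/v$ and $D=d-u\beta^2Q-\kappa^2/v$. This gives (\ref{p}). By symmetry of the sites the law of $h$ is $\mu$, so parts (a) and (b) follow, using Lemma \ref{ens}. The same Gaussian integral shows that
\begin{equation}\label{xS}
\E(x\mid h,Y,Z)=S,\qquad \operatorname{Var}(x\mid h,Y,Z)=1/\epsilon-1/v .
\end{equation}

\subsection{Self-consistency equations}

We need to select $k$ replicas from one cluster using only their overlaps. The distances between the points $\omega$ are functions of the overlap array. Use the odd numbered replicas as centers, and assign each even numbered replica to the first center within distance $\delta$. Select replica $2$ and the next $k-1$ even replicas assigned to the same center.

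Each selected replica has the law of a single replica. As $\delta\to0$, the differences between their fields $(Y,Z)$ tend to zero in probability. To see this, fix the reweighted measure and approximate the measurable function $\omega\mapsto(Y,Z)$ in that measure by uniformly continuous functions.

Let $\Phi$ be a continuous function of $k$ pairs $(h,x)$ with at most quadratic growth. Symmetry of the sites and uniform integrability imply that, in the limit and conditionally on the array, the site average of $\Phi$ has the same mean as its value at site $N$. We obtain the following rule.

\begin{quote}
$(*)$ For the selected replicas, the mean of the limiting site average of $\Phi$ tends, as $\delta\to0$, to the mean of $\Phi$ over $k$ conditionally independent samples sharing one pair $(Y,Z)$.
\end{quote}

Apply $(*)$ with $k=1$ and $k=2$ to products of two of the variables $m,h,x$. The site averages tend to the Gram matrices of a replica and of $\omega$, respectively. Subtracting gives
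\begin{equation}\label{dust}
\Delta_{aa'}=[a,a'].
\end{equation}
Together with (\ref{kd}), (\ref{xS}) and $b=\beta^2\E\chi$, this proves part (c).

\subsection{The size and the complexity of a cluster}

Choose $\rho$ small in terms of $\Sigma_0$, and then $\eta$ small. By Lemmas \ref{local}(b) and \ref{ens}, the ball of radius $\rho$ around a typical replica has exponentially small Gibbs mass. By (\ref{hm}), two replicas thus satisfy $|m-m'|\ge\rho/2C$. For two selected replicas $|m-m'|^2\to2\Delta$. Hence $\Delta\ge\Delta_0$.

The remaining assertions come from first moments. Let $\mathcal A$ be a deterministic set of $k$-tuples of field vectors whose mean Gibbs probability stays bounded away from zero. Since $G\le0$, Lemma \ref{ens} implies
\begin{equation}\label{first}
\E\,W^{\otimes k}(\mathcal A)\ge e^{kN(\Sigma_0-\eta)-o(N)} .
\end{equation}
The mean of the product of the $k$ Gaussian factors in (\ref{W}) is the density of $(Jm^l+\sqrt\epsilon\,\mathsf g^l)_{l\le k}$ at $(h^l+b^lm^l)_{l\le k}$, where the $\mathsf g^l$ are independent standard Gaussian vectors. The covariance of this vector is at least $\epsilon$. Orthogonally to the span of the $m^l$, it consists of $N-k$ copies of the matrix $\beta^2(m^l\cdot m^{l'})+\epsilon$, which is at least $v$ in the limit.

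Take $k=2$. The density is then at most $C^N$, with $C$ depending on $\Delta_0$ but not on $\epsilon$. Consider pairs with $|h|,|h'|\le K$ and $|h_i-h_i'|\le2t$ on at least $\theta N$ sites. They occupy a volume at most $C^Nt^{\theta N}$. By (\ref{first}), such pairs do not occur if $\theta>C_0/\log(1/t)$. Rule $(*)$, applied to a continuous cutoff, gives (\ref{anti}).

For part (e) we let $k$ grow, so that the cost of the common center of the replicas becomes negligible. This use of many replicas comes from Refs.~\cite{Subag,CPS}. An annealed count conditioned on ancestors also appears in Ref.~\cite{Bou}.

Let $p_k=\E\prod_{l\le k}p(h^l|Y,Z)$, and let $\Ent_k$ be its entropy. The function $-\log p_k$ is continuous, bounded below and of at most quadratic growth. By $(*)$, for any $\delta'>0$ we may take for $\mathcal A$ the $k$-tuples with these two properties:
\begin{itemize}
\item the site average of $-\log p_k$ is at most $\Ent_k+1$;
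\item all scalar products among the $m^l$ and $h^l$ are within $\delta'$ of their values for replicas with a common $\omega$.
\end{itemize}
The first property bounds the volume of $\mathcal A$ by $e^{N(\Ent_k+1)}$.

A centered Gaussian density with covariance $\mathsf C$, evaluated at $\varphi$, is at most its maximum times $\exp(-\xi^T\varphi+\xi^T\mathsf C\xi/2)$, for any $\xi$. Let $\xi^l$ be $h^l-um^l/2$ minus its average over $l$. Here
\[
\frac1N\xi^T\mathsf C\xi=\beta^2\sum_{l,l'}\Bigl\{(\xi^l\cdot\xi^{l'})(m^l\cdot m^{l'})+(\xi^l\cdot m^{l'})(\xi^{l'}\cdot m^l)\Bigr\}+\epsilon\sum_l|\xi^l|^2 .
\]
The common part of the overlaps cancels because $\sum_l\xi^l=0$. Write $\xi=h-um/2$ also for the single site variable. Letting $\delta'\to0$ and using (\ref{dust}), we get from (\ref{first})
\begin{multline*}
k(\Sigma_0-\eta)\le\Ent_k+1+\frac k2\bigl(\beta^2(1-Q)^2-\log2\pi v\bigr)\\
+(k-1)\Bigl(-[\xi,h+bm]+\frac v2[\xi,\xi]+\frac{\beta^2}2[\xi,m]^2\Bigr).
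\end{multline*}
By the chain rule for entropy, $\Ent_k/k\to\Ent$, since infinitely many samples determine $p(\cdot|Y,Z)$. Dividing by $k$ and completing the squares gives (\ref{ent}). This proves Proposition \ref{cav}.

\section{The soft mode and the Plefka parameter}
\label{s:soft}

Suppose Theorem \ref{main} is false. Then there are dominant laws $\mu_j^*$ with $\Sigma(\mu_j^*)\ge\Sigma_0$ that converge to a law $\mu\in\cP$ with $x_P(\mu)=0$. Apply Proposition \ref{cav} to $\mu^*_j$ with $\eta_j\to0$. Then $\epsilon_j\to0$, the laws of $h$ converge to $\mu$, and the sum over $k$ in (\ref{psi}) tends to zero uniformly, along with its derivatives.

\subsection{Removing the regularization}

The parameters in (\ref{p}) act as Lagrange multipliers and could in principle diverge. The bound (\ref{anti}) prevents this.

\begin{lemma}\label{bounded}
The numbers $u,c,D,\lambda([0,1])$ and the variance of the Gaussian process $Z$ stay bounded as $j\to\infty$.
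\end{lemma}

\begin{proof}
For $\theta=(\alpha,Z,u,c,D,\lambda)$, with $\lambda$ a positive measure, put
\[
F_\theta(h)=\alpha h+Zm+u\log\cosh h+c\,hm+\tfrac12Dm^2+\int\psi_s\,\lambda(ds).
\]
This analytic function is constant only if $\theta=0$. Indeed, its odd part gives $\alpha=Z=0$. As $h\to\infty$, the terms of order $h$, $he^{-2h}$ and $e^{-2h}$ give successively $u+c=0$, $c=0$ and $D=0$. Finally, if $\lambda\ne0$ the integral is strictly negative and vanishes at infinity.

Take $\alpha=Y/v$, and let $\|\theta\|$ be the mass of $\lambda$ plus the absolute values of the other entries. We claim that $\|\theta\|$ is tight. The random measures $p(\cdot|Y,Z)$ are tight because $\E h^2\le K^2$. Pass to a subsequence and a Skorokhod representation in which $v$, these measures, $\|\theta\|\in[0,\infty]$ and $\theta/(1+\|\theta\|)$ all converge. By (\ref{anti}), the limiting measure almost surely has no atoms.

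On the event $\|\theta\|\to\infty$, the limiting direction $\theta_\infty$ is nonzero. Comparing the densities (\ref{p}) near two points shows that the limiting measure is supported on the maximizers of $F_{\theta_\infty}$. These form a countable set. So the event has probability zero, which proves the claim.

Thus the constants are bounded and $(Y,Z)$ is tight under the reweighted law. For $|Y|\le T$ we have $w\ge C_T^{-1}e^{|Z|/2}$, and for $|Y|,|Z|\le T$ we have $w\le C_T$. The variance of $Y$ is at most $\beta^2$. If the variance of $Z$ diverged, then $\int w\,d\cG$ would diverge in probability. The reweighted probability of $|Y|,|Z|\le T$ would tend to zero for each $T$, contradicting tightness.
\end{proof}

It follows that $|\log w|\le C(1+|Y|+|Z|)$ with $C$ independent of $j$. Jensen's inequality gives $(\int w\,d\cG)^{-1}\le\int w^{-1}d\cG$, so the reweighted fields have uniform Gaussian tails.

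We can therefore pass to a subsequential limit of all constants, of $\lambda$ and of the law of $(Y,Z)$. Equations (\ref{p}), (\ref{sc1}), (\ref{sc2}) and (\ref{ent}) hold in the limit, as do $Q=\E m^2$ and $\Delta=[m,m]$. Now $h$ has law $\mu$, and
\[
\eta=0,\qquad v=\beta^2\Delta>0,\qquad \psi=\int\psi_s\,\lambda(ds),\qquad \operatorname{supp}\lambda\subset\{s:g_s(\mu)=0\}.
\]

\subsection{An identity for the soft mode}

Define
\begin{equation}
\zeta=\chi\,(ch+Z+Dm)+\psi'(h).
\end{equation}
When $\psi=0$, this corresponds in the two group language to the mean component of the soft mode on a site with field $h$. We do not use this interpretation.

\begin{proposition}\label{ident}
Equations (\ref{p}), (\ref{sc1}) and (\ref{sc2}), with $Q=\E m^2$, $\Delta=[m,m]$ and $v=\beta^2\Delta$, imply
\begin{equation}\label{key}
D\,x_P=\beta^2\,[\zeta-cm,\zeta-cm]+2\,\E\,\cL\psi .
\end{equation}
\end{proposition}

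\begin{proof}
Put $T=S-um/2=(h-Y)/v-(c+u)m$. Then $\partial_h\log p=\zeta-T$. Integration by parts in $h$ gives
\[
[m,T]=[m,\zeta]+\E\chi,\qquad \E\,mT=\E\,m\zeta+\E\chi,\qquad [T,T]=[\zeta,\zeta]+\E\zeta'+\E T'.
\]
The first relation turns (\ref{sc1}) into $[m,\zeta]=c\Delta$. Differentiating, we find
\[
T'=1/v-(c+u)\chi,\qquad \zeta'=-2m\zeta+c\chi+D\chi^2+2\beta^{-2}\cL\psi .
\]
Also $[S,S]=[T,T]+u(c\Delta+\E\chi)+u^2\Delta/4$ and $\E\,mS-\E\chi=\E\,m\zeta+uQ/2$. The bracket on the right of (\ref{sc2}) therefore equals
\[
[\zeta,\zeta]+D\,\E\chi^2+2\beta^{-2}\E\cL\psi+uc\Delta+u^2\Delta/4+uQ .
\]
The left side of (\ref{sc2}), divided by $\beta^2$, is $D/\beta^2+uQ+\Delta(c+u/2)^2$. All terms containing $u$ cancel. Since $[\zeta,\zeta]-c^2\Delta=[\zeta-cm,\zeta-cm]$, we obtain (\ref{key}).
\end{proof}

\subsection{Full marginality restores the BRST symmetry}

The last term in (\ref{key}) comes from the restriction to physical states. It has a definite sign.

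\begin{lemma}\label{sign}
If $\mu\in\cP$, $x_P(\mu)=0$ and $g_s(\mu)=0$, then $\mu(\cL\psi_s)\ge0$. In particular, taking $s=0$,
\begin{equation}\label{second}
\mu(\chi^3)\ge2\mu(m^2\chi^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\gamma_\mu'(0)=1$. Condition (\ref{phys}) for small $s$ gives $\gamma_\mu''(0)\le0$. Since
\[
\mu(\cL\psi_0)=-\gamma_\mu''(0)=2\beta^4\mu\bigl(\chi^3-2m^2\chi^2\bigr),
\]
this settles $s=0$. If $s>0$, then $s$ minimizes $r\mapsto\int_0^r(t-\gamma_\mu(t))\,dt$ on $[0,1]$. It is an interior point because $\gamma_\mu(1)<1$. Hence $\gamma_\mu(s)=s$, and
\[
\mu(\cL\psi_s)=-\frac2{s^2}\int_0^s(s-t)\gamma_\mu''(t)\,dt=\frac2{s^2}\bigl(s\gamma_\mu'(0)-\gamma_\mu(s)\bigr)=0 .\qedhere
\]
\end{proof}

In our situation $x_P=0$, so both terms on the right of (\ref{key}) vanish. For almost every $(Y,Z)$, the function $\zeta-cm$ is then constant in $h$. But $\zeta\to0$ and $m\to\pm1$ as $h\to\pm\infty$. Hence $c=0$ and $\zeta\equiv0$. The even part of $\zeta$ gives $Z=0$, and its odd part shows that $Dm^2/2+\psi$ is constant. We are left with
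\begin{equation}\label{brst}
p(h|Y)\propto e^{-(h-Y)^2/2v}\cosh^uh .
\end{equation}
This is the BRST symmetric cavity distribution. Its Legendre parameter $u$, called $m$ in Ref.~\cite{MLC}, is an unknown real number.

\section{Inconsistency of the BRST symmetric solution}
\label{s:cons}

Replica computations have found that the BRST symmetric solution violates Plefka's condition above $f_{\rm eq}$ \cite{CLPR}. We need an exact statement for fully marginal states, valid for every real $u$ and every hierarchy of clusters. We derive a contradiction from (\ref{ent}), (\ref{second}), (\ref{brst}) and
\begin{equation}\label{cons}
[m,m]=\Delta=v\,\E\chi^2,
\end{equation}
where the last equality expresses $x_P=0$.

\subsection{The ranges $u\le0$ and $u\ge2$}

Put $\ell=\log p$, so that $-\ell''=1/v-u\chi$. For $u<0$ the Brascamp-Lieb inequality \cite{BL} gives $[m,m]\le\E(\chi^2/(-\ell''))<v\,\E\chi^2$. For $u=0$ the Gaussian Poincar\'e inequality is strict, because $m$ is not affine. Both contradict (\ref{cons}).

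For $u\ge2$ let $F=-\chi'-\ell'\chi$, which has conditional mean zero. Integration by parts gives $[m,F]=\E\chi^2$ and
\[
[F,F]=\E(\chi'^2-\ell''\chi^2)=\E\chi^2/v+4\,\E\,m^2\chi^2-u\,\E\chi^3\le\E\chi^2/v,
\]
by (\ref{second}). Hence $[m-vF,m-vF]\le\Delta-v\,\E\chi^2=0$, and $m-vF$ is constant in $h$. This is impossible, since it tends to $\pm1$ as $h\to\pm\infty$.

\subsection{The distribution of the cluster field}

For $0<u<2$ we need the law of $Y$. Put $q_0=Q-\Delta$. Let $\alpha$ be a nondecreasing function from $[0,Q)$ to $[0,u]$ that equals $u$ on $[q_0,Q)$. Consider Parisi's equation and the associated diffusion,
\begin{equation}\label{parisi}
\begin{gathered}
\partial_s\Psi+\tfrac12\beta^2\bigl(\Psi_{yy}+\alpha(s)\Psi_y^2\bigr)=0,\qquad \Psi(Q,y)=\log\cosh y,\\
dX_s=\beta^2\alpha(s)\Psi_y(s,X_s)\,ds+\beta\,d\mathsf B_s,\qquad X_0=0,
\end{gathered}
\end{equation}
where $\mathsf B$ is Brownian motion.

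\begin{lemma}\label{lawY}
The law of $Y$ is a weak limit of laws of $X_{q_0}$ for step functions $\alpha$ of this kind.
\end{lemma}

\begin{proof}
Return to finite $j$. By the Cauchy-Schwarz inequality, the Gaussian probability of $|Z|>t$ is at most the square root of its reweighted probability times $(\E\int w\,d\cG\int w^{-1}d\cG)^{1/2}$. The last factor is bounded. Since the reweighted $Z$ tends to zero, so does the variance of the process $Z$. In Proposition \ref{cav}(b) we may therefore replace $w$ by its limit at $Z=0$. By (\ref{brst}), this is a constant times $e^{u\Psi(q_0,Y)}$.

The reweighted law of $Y$ is continuous in the law of its covariance array. An array satisfying the Ghirlanda-Guerra identities is a limit of arrays of finite Ruelle cascades \cite{Ultra}, \cite[Sec.~2.4]{Pan}. For a cascade, the reweighted field has the law of $X_{q_0}$, with $\alpha/u$ the distribution function of the overlap \cite[Sec.~2.3 and Ch.~4]{Pan}.
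\end{proof}

Start the diffusion at time $q_0$ from $X_{q_0}=Y$. By (\ref{brst}), $X_Q$ has the conditional law of $h$. Put $B=\Psi_y$, $V=\Psi_{yy}$ and $\Gamma(s)=\E B(s,X_s)^2$. The process $B(s,X_s)$ is a martingale ending at $m$. On $[q_0,Q]$, It\^o's formula gives
\[
\Gamma'=\beta^2\,\E V^2,\qquad \Gamma''=\beta^4\,\E\bigl(V_y^2-2uV^3\bigr).
\]
The relations $\E m^2=Q$ and (\ref{cons}) become
\begin{equation}\label{gam}
\Gamma(q_0)=q_0,\qquad\Gamma(Q)=Q,\qquad\Gamma'(Q)=1 .
\end{equation}

\subsection{The range $1<u<2$}

For a step function $\alpha$, write the density of $X_s$ as $e^{\alpha(s)\Psi(s,y)}k_s(y)$. The factor $k_s$ evolves by the heat equation between jumps of $\alpha$. At a jump of size $a$ it is multiplied by $e^{-a\Psi}$. Since $\Psi$ is even and convex, $k_s$ is even and log-concave. By Lemma \ref{lawY}, for $q_0<s<Q$ our $X_s$ thus has a density $e^{u\Psi}k_s$, with $k_s$ even and nonincreasing in $|y|$.

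Following Ref.~\cite{Lop}, introduce $\vartheta=-V_y/2V$ and the backward time $\tau=\beta^2(Q-s)$. The function $\vartheta$ and its derivatives are bounded. Indeed, $V>0$, and for $y\ge0$ the function
\[
\Psi-y=\frac{u\tau}2-\log2+\frac1u\log\E\bigl(1+e^{-2y}e^{-2\sqrt\tau\,\mathsf g-2u\tau}\bigr)^u
\]
is smooth in $e^{-2y}\in[0,1]$, with positive derivative at zero.

Differentiating (\ref{parisi}) shows that, for any constant $a$, the function $r=\vartheta-aB$ solves
\[
\partial_\tau r=\tfrac12r_{yy}+(uB-2\vartheta)r_y+2(u-a)V\vartheta,\qquad r|_{\tau=0}=(1-a)\tanh y .
\]
For $a=u$ the last term is absent and $r_y$ is initially negative. The maximum principle gives $\vartheta_y\le uV$. For $a=1$ the last term is $2(u-1)V(r+B)$, and $r$ vanishes at $\tau=0$ and at $y=0$. The maximum principle gives $\vartheta\ge B\ge0$ for $y\ge0$.

Integrate by parts against the density of $X_s$. Since $V_y^2=-(V^2)_y\vartheta$ and $\vartheta\,\partial_yk_s\le0$,
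\[
4\,\E V^2\vartheta^2=\E V_y^2\le\E V^2(\vartheta_y+u\vartheta B)\le u\,\E V^3+u\,\E V^2\vartheta^2 .
\]
Thus $\E V_y^2\le\frac{4u}{4-u}\E V^3<2u\,\E V^3$, that is, $\Gamma''<0$. As $\Gamma'(Q)=1$, we get $\Gamma'>1$ on $(q_0,Q)$. This contradicts (\ref{gam}).

\subsection{The range $0<u\le1$}

Here we use the following result of Lopatto \cite[Prop.~5.1 and Cor.~5.6]{Lop}. It rests on Propositions 3.1 and 4.1 of that paper, which hold for arbitrary measures and not only for the minimizer of the Parisi functional.

\begin{quote}
Let $\alpha$ be the distribution function of a probability measure on $[0,1]$. Define $\Gamma$ by (\ref{parisi}), with the terminal condition imposed at $s=1$. On any interval where $\alpha$ is constant and positive, $\Gamma'$ is first decreasing and then increasing. Either part may be empty.
\end{quote}

By Helly's theorem and the continuity of (\ref{parisi}) in $\alpha$ \cite[Lemma 2.3]{Lop}, the limit in Lemma \ref{lawY} is realized by a single function $\alpha$. Extend it by $\alpha=1$ on $[Q,1]$. This changes $\Psi$ on $[0,Q]$ only by a constant, so the quoted result applies on $(q_0,Q)$.

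Since $\Gamma'(Q)=1$, the set where $\Gamma'\le1$ is an interval ending at $Q$. Thus $\Gamma(s)-s$ first increases and then decreases. It vanishes at both ends by (\ref{gam}), so
\begin{equation}\label{above}
\Gamma(s)\ge s\qquad(q_0\le s\le Q).
\end{equation}

It remains to evaluate (\ref{ent}). Integration by parts in (\ref{brst}) gives
\[
\frac{[h,m]}v=1-Q+u\Delta,\qquad \E(h-Y)^2=[h,h]+u^2v^2q_0 .
\]
The normalization of (\ref{brst}) is $\sqrt{2\pi v}\,e^{u\Psi(q_0,Y)}$, and $\Psi(s,X_s)$ has drift $\beta^2uB^2/2$. Therefore
\[
\Ent=\frac12\log(2\pi v)+\frac{\E(h-Y)^2}{2v}-\frac{\beta^2u^2}2\int_{q_0}^Q\Gamma(s)\,ds .
\]
Inserting these expressions in (\ref{ent}) and using (\ref{above}), we find
\begin{equation}
\Sigma_0\le\frac{\beta^2u^2}2\int_{q_0}^Q\bigl(s-\Gamma(s)\bigr)\,ds\le0 .
\end{equation}
This contradicts $\Sigma_0>0$. All real values of $u$ are now excluded, and Theorem \ref{main} is proved. \qed

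\section{Outlook and open questions}

The argument has two parts of different character. The passage from full marginality to BRST symmetry uses the saturation of Ising spins: the soft mode vanishes on strongly polarized sites, so it cannot be parallel to the magnetization. We expect this step to extend to other Ising glasses.

The exclusion of the symmetric solution uses the two-spin interaction, and cannot be expected in general. In the Ising $p$-spin model, fully marginal states are predicted to dominate at one free energy, where the stable and the marginal regimes meet \cite{MLC}. An analogue of (\ref{key}) would explain why this point lies on the symmetric branch.

Several parts of Scenario I are not addressed by our theorem. We bound the number of eigenvalues in the gap, but do not show that there is exactly one. We do not show that the complexity is positive all the way down to $f_{\rm eq}$, nor how the gap closes there. Finally, we do not prove that counting only exact solutions would give the same complexity as (\ref{sigma}).

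\section{Conclusion}

We have shown that fully marginal states never dominate the physical TAP states of the SK model at a free energy where the quenched complexity (\ref{sigma}) is positive. The dominant states there have a band gap bounded below in terms of the temperature and the complexity. The proof does not require solving the two group equations. It uses only the equations within the smallest clusters, which tie the Plefka parameter to the variance of the soft mode, and the structure of the symmetric solution that remains when this variance vanishes.

\appendix

\section{The free energy Hessian}
\label{a:hess}

Let $X=\operatorname{diag}(\chi_i)$. The Jacobian of $R$ is $A(h)=H(h)X$. On the event $\|J\|\le3\beta$ it satisfies $\|A(h)-A(h')\|\le C\max_i|h_i-h_i'|$. Let $s_i$ be its singular values, and put $\Lambda_\tau(h)=N^{-1}\sum_i\log\max(s_i,\tau)$. We need a version of the Bray-Moore determinant formula \cite{BM80,BCG} that holds for all $h$ at once.

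\begin{lemma}\label{spec}
For fixed $\tau\in(0,1/2)$, whp and for all $h$,
\[
\#\{i:s_i\le\tau\}\le C\tau N,\qquad \bigl|\Lambda_\tau(h)-\tfrac12\beta^2(1-q)^2\bigr|\le C\bigl(\tau+x_P^-(\mu_h)\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By interlacing we may drop the rank one term. Put $H_0=X^{-1}+b-J$ and $A_0=H_0X=1+(b-J)X$. The matrix $A_0$ is Lipschitz in $\chi\in[0,1]^N$ for the maximum norm. It is thus enough to work on fine nets, of size $e^{O(N)}$, of the cube and of its convex subset $\{x_P\ge0\}$. Their coordinates can be taken bounded away from zero.

At each net point the spectral law of $H_0$ is close to $\nu$, the free convolution of the empirical law of $1/\chi_i+b$ with the semicircle of variance $\beta^2$. For Lipschitz test functions, a fixed deviation has probability exponentially small in $N^2$ \cite{AGZ}. So the approximation holds on the whole net. The density of $\nu$ is at most $1/\pi\beta$ \cite{Biane}.

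For any vector $a$ we have $|A_0a|\ge|a|-C|Xa|$. Hence $|A_0a|\le\tau|a|$ implies $|H_0Xa|\le C\tau|Xa|$. The bound on the density now proves the first assertion.

The same inequality shows that the singular values of $(H_0+i\tau^2)X$ are at least $\tau^2/C$. They differ from those of $A_0$ by at most $\tau^2$. By the first assertion,
\[
\Lambda_\tau=\frac1N\sum_i\log\chi_i+\int\log|t|\,\nu(dt)+O\bigl(\tau\log(1/\tau)\bigr).
\]
Suppose $x_P\ge0$. Put $g(\omega)=N^{-1}\sum_i\chi_i/(1+\omega\chi_i)$ and $e(\omega)=b-\omega-\beta^2g(\omega)$. Then $e(0)=0$ and $e'<0$ for $\omega>0$. By subordination \cite{Biane}, $\nu$ is carried by $[0,\infty)$ and $\int\nu(dt)/(t-e(\omega))=g(\omega)$. Integrating from $\omega=\infty$ gives
\[
\int\log(t-e(\omega))\,\nu(dt)=\frac1N\sum_i\log(1/\chi_i+\omega)+\frac{\beta^2}2g(\omega)^2 .
\]
Letting $\omega\downarrow0$ proves the second assertion in this case.

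If $x_P<0$, divide $\chi$ by $(1-x_P)^{1/2}$. This makes the Plefka parameter zero and changes $A_0$ by $O(|x_P|)$. Put $\tau_1=(\tau+|x_P|)^{1/2}$. The rescaling changes $\Lambda_{\tau_1}$ by $O(|x_P|/\tau_1)$. For both matrices $|\Lambda_\tau-\Lambda_{\tau_1}|\le C\tau_1$, by the first assertion at the dyadic multiples of $\tau$. The claim follows.
\end{proof}

\begin{proof}[Proof of the second assertion of Corollary \ref{cor}]
Fix $\chi$ with $x_P\ge x>0$, and put $w=x/2$. The Sudakov-Fernique inequality compares $a^TJa$ with $2\beta\mathsf g^Ta/\sqrt N$ on Euclidean unit vectors $a$. Add and subtract $(b+w)a^Ta$, and maximize the comparison process over all $a$. This gives
\[
-\E\lambda_{\min}(H_0)\le\frac{\beta^2}N\sum_i\frac{\chi_i}{1-w\chi_i}-b-w\le w\Bigl(\frac{1-x}{1-w}-1\Bigr)\le-\frac{x^2}4 .
\]
The sum of the $k$ lowest eigenvalues thus has mean at least $kx^2/4$. It is $\sqrt k$-Lipschitz in $J$ for the Frobenius norm. By Gaussian concentration, the $k$th eigenvalue is below $x^2/6$ with probability at most $e^{-kx^4N/C}$.

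Now round each $\chi_i$ up to a multiple of $\theta$, where $1/\theta$ is an integer. This lowers $x_P$ by at most $2\beta^2\theta$ and raises $H_0$ by at most $\beta^2\theta$. Choose $\theta$ small in terms of $x_0$. Then choose $k$ large enough for a union bound over the $\theta^{-N}$ rounded vectors. The rank one term of $H$ adds at most one eigenvalue below $x_0^2/32$.
\end{proof}

\section{The weight of a single state}
\label{a:local}

We prove Lemma \ref{local}. Lemma \ref{spec} is used at finitely many values of $\tau$, determined by $\rho$ and $\epsilon$.

(a) Split the Gaussian exponent in (\ref{W}) into two halves and use $|R|\ge|h|-C$. The weight in question is at most $\exp N\{C+\frac12\log(1/\epsilon)-\frac14\epsilon^{-1/3}\}$.

(b) By (a) we may restrict to $\delta$-solutions, with $\delta=\epsilon^{1/3}$. Consider a ball of small radius $r$, and put $\tau=r^{1/4}$. Tile space by coordinate cubes of side $r^{1/2}$, one of which shares the center of the ball. The cubes meeting the ball are indexed by integer vectors of squared Euclidean length at most $4rN$. There are at most $e^{CNr\log(1/r)}$ of them.

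Fix a cube, and take the singular value decomposition of $A$ at its center. Let $P_<$ project on the right singular vectors with $s_i\le\tau$. Its rank is $k\le C\tau N$. Let $P_>$ project on the left singular vectors with $s_i>\tau$. Define
\[
T(h)=\bigl(P_>R(h),\ \tau P_<h\bigr).
\]
On the cube, the Jacobian of $T$ is within $C\tau^2$ of a fixed matrix with singular values $\max(s_i,\tau)$. Hence
\begin{equation}\label{T}
|T(h)-T(h')|\ge\tfrac12\tau|h-h'|,\qquad |\det DT|\ge e^{N(\Lambda_\tau-C\tau)} .
\end{equation}

Suppose $r^3\ge\delta$. Cover the image of the ball under $P_<$ by $(3/r^2)^k$ balls of radius $r^3$. Two $\delta$-solutions in the same cube whose projections lie in the same small ball are within $8r^3/\tau\le r^2$, by (\ref{T}). So the $\delta$-solutions in a ball of radius $r$ are covered by $e^{Nr^{1/5}}$ balls of radius $r^2$.

Iterate this from $r=\rho$ until $r^3<\delta$. The $\delta$-solutions in $B$ are then covered by $e^{2N\rho^{1/5}}$ balls centered in $B$, with a common radius $r\in[\epsilon^{2/9},\epsilon^{1/9})$. In each cube of such a ball, change variables from $h$ to $T$. The Gaussian density of $P_>R$ integrates to at most one. The other $k$ coordinates range over a ball of Euclidean radius at most $\sqrt N$. They contribute at most
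\[
\bigl(eN/k\epsilon\bigr)^{k/2}\le e^{CN\tau\log(1/\epsilon)},\qquad \tau\le\epsilon^{1/36}.
\]
By (\ref{T}) and Lemma \ref{spec}, the Jacobian cancels the factor $e^{N\beta^2(1-q)^2/2}$ up to the allowed error. Here we use that $q$ and $x_P$ are Lipschitz in $h$. This proves (b).

(c) Put $\tau=\rho$. Let $M$ be $A(h_0)$ with its singular values replaced by $\max(s_i,\tau)$. Let $\xi=\sqrt\epsilon\,M^{-1}\mathsf g$, with $\mathsf g$ a standard Gaussian vector. Its coordinates have variance at most $\epsilon/\tau^2$. So with probability at least $1/2$,
\[
|M\xi|^2\le2\epsilon,\qquad \Bigl(\frac1N\sum_i\xi_i^4\Bigr)^{1/2}\le C\epsilon/\tau^2 .
\]
On this event $h_0+\xi\in B$ for small $\epsilon$, and Taylor's formula gives $|R(h_0+\xi)|\le|M\xi|+C\epsilon/\tau^2$. Comparing with the density of $\xi$, we get
\[
W(B)\ge\tfrac12\exp N\bigl\{\tfrac12\beta^2(1-q)^2-\Lambda_\tau(h_0)-C\rho-C\sqrt\epsilon/\tau^2\bigr\},
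\]
with $q$ evaluated at $h_0$. Lemma \ref{spec} completes the proof. \qed

\section{Estimates for the cavity step}
\label{a:cav}

We prove Lemma \ref{add}. Constants may now depend on $n$ and $\epsilon$.

\emph{Moments.} Let $\Xi=1+\|J\|^2+N^{-1}\sup|\Pi|$. The fields $e_{a,p}$ live on a sphere of dimension $N$, so $\sup|\Pi|=O(N^{5/6})$ with Gaussian tails. Every exponential moment of $\Xi$ therefore stays bounded as $N\to\infty$. Both $\cH$ and $\cH^\circ$ are at most $-N|h|^2/C+CN\Xi$. They are at least $-CN\Xi$ on the unit cube. By Jensen's inequality, in both systems and for every $a>0$,
\begin{equation}\label{mom}
\limsup_N\E\bigl\langle e^{a(|h|^2+|x|^2)}\bigr\rangle<\infty .
\end{equation}
Given the cavity system, $y$ and $z$ are Gaussian with variances at most $\beta^2$ and $\beta^2|x^\circ|^2$. Moreover
\[
\Bigl|\log\int e^Ldh_N\Bigr|\le C\bigl\{1+|z|+|x^\circ|+(1+|h^\circ|)(1+|y|+|h^\circ|)\bigr\}.
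\]
This proves part (c). The Gaussian decay of $e^L$ in $h_N-y$ then shows that, under $\cH^\circ+L$, the variable $h_N^2+x_N^2$ has a bounded exponential moment of some positive order.

\emph{Concentration.} Average the logarithm of either partition function over the fields $e_{a,p}$, and differentiate in $J$. The unperturbed part gives $\langle xm^T\rangle$, whose Frobenius norm is at most $N\langle|x|\rangle$. After Gaussian integration by parts, the perturbation gives $N^{2/3}$ times derivatives of overlaps, which have bounded moments. The Poincar\'e inequality and (\ref{mom}) bound the variance in $J$ by $CN$. The variance in the fields is $O(N^{2/3})$. The fluctuations are thus $O(\sqrt N)$, with or without the perturbation.

Since $\sqrt N=o(N^{2/3})$, the perturbation argument of Ref.~\cite[Sec.~3.2]{Pan} applies to the cavity system. On average over $t$, it gives the Ghirlanda-Guerra identities for each array $\sigma_a^l\cdot\sigma_a^{l'}$. The same convexity argument in $t_k$ gives $\E\langle|O_k-\E\langle O_k\rangle|\rangle\to0$. Choose $t$ so that these countably many errors all vanish, and pass to a subsequence. The norms $|a^\circ|$ now have nonrandom limits, so the overlaps of $\sigma_a$ become fixed affine functions of those of $a$. This proves part (a).

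\emph{Comparison.} Put $\Theta=\cH-\cH^\circ-L(h_N)$. The sum of the two relative entropies between the Gibbs measures in part (b) is the difference of the two averages of $\Theta$. We show that both averages have vanishing mean. We have
\begin{align*}
R_i&=R_i^\circ-J_{iN}m_N-\beta^2m_N^2m_i/N\qquad(i<N),\\
R_N&=h_N-y+b^\circ m_N-J_{NN}m_N-\beta^2m_N^3/N .
\end{align*}
Expand the squares, and expand $G$ to first order. This gives
\[
|\Theta-(\Pi-\Pi^\circ)|\le e_N(1+h_N^2+y^2)(1+|h|).
\]
Here $e_N$ is controlled by $1/N$, $\max_i|J_{ii}|$ and $\max_i|\sum_{j\ne i}J_{ij}^2-\beta^2|$. It is symmetric in the sites and tends to zero in every $L^p$. Under $\cH^\circ+L$, the mean of the right side vanishes by the moment bounds above. Under $\cH$, symmetry lets us replace $h_N^2$ by $|h|^2$ and bound $y^2$ by $C\|J\|^2$, and (\ref{mom}) applies.

It remains to treat $\Pi-\Pi^\circ$. Let $a$ be one of the six vectors of a replica. Let $a'$ be any such vector, full or cavity, of the same or another replica. The formula for $R_i$ gives
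\[
N\,|(a-a^\circ)\cdot a'|\le|a_Na_N'|+C\Bigl|\sum_{i<N}J_{iN}a_i'\Bigr|+C|a'| .
\]
Replacing $a'$ by its full or cavity version changes the sum by $O(\Xi)$. The right side has bounded mean under $\cH$, by symmetry and $|Ja'|\le\|J\||a'|$. It has bounded mean under $\cH^\circ+L$, because the last row of $J$ is independent of the cavity system and the reweighting has bounded moments.

All overlaps therefore change by $O(1/N)$ in mean. Gaussian integration by parts in the fields $e_{a,p}$ now gives $\E\langle\Pi-\Pi^\circ\rangle=O(N^{-1/3})$ under either measure. So the relative entropies vanish. Finally, the entropy inequality and the exponential moment under $\cH^\circ+L$ give the uniform integrability of $h_N^2+x_N^2$ under $\cH$. This proves part (b). \qed

\end{document}
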